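# A SHORT PROOF THAT GENERAL REGULARIZATION METHODS ATTAIN THE RATES OF SPECTRAL CUT-OFF IN STATISTICAL INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bissantz, Hohage, Munk and Ruymgaart showed that general spectral regularization methods have, up to a constant, no larger mean square error than spectral cut-off. We give a short proof under the same hypotheses and with the same, attained, constant in the variance comparison. Their differential condition on the spectrum expresses concavity after a change of variable, and the comparison follows by integrating one tangent line inequality against two positive weights. Their explicit error bounds follow from a pointwise estimate of the filter. Examples show that the original statements need care at two points.

**AMS subject classifications.** 62G05, 65J10, 65J20

**Key words.** Statistical inverse problems, spectral regularization, spectral cut-off, mean integrated square error, concavity

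## 1. Introduction

Let $K:\mathbb H_1\to\mathbb H_2$ be a bounded injective linear operator between Hilbert spaces, compact or not. We study the recovery of $f\in\mathbb H_1$ from data

$$Y=Kf+\text{noise}$$

by estimators $\Phi_\alpha(K^*K)K^*Y$, where $\Phi_\alpha(t)$ is a bounded approximation of $1/t$. Their quality is measured by the mean integrated square error (MISE). The benchmark is spectral cut-off, which has minimax order in many models (Mair & Ruymgaart [8]). The main result of Bissantz, Hohage, Munk & Ruymgaart [2, Theorem 5] carries its rates over to Tikhonov regularization, Landweber iteration, $\nu$-methods and other filters. A companion result [2, Theorem 3] bounds the MISE explicitly. We prove both. Statement and formula numbers from [2] refer to the preprint version.

The difficulty is to bound the variance coming from the spectrum below $\alpha$ by the variance coming from the spectrum above $\alpha$. The distribution function $R$ of the spectrum is only known to be asymptotic to a smooth function $S$. In [2], a differential inequality is first integrated twice to treat $S$ (Lemma 12). The result is then transferred to $R$ through six relations between Stieltjes integrals, whose proof includes a two-scale estimate of integrals of $R-S$ (Lemma 13).

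We pass from $S$ to $R$ *before* integrating. A tangent line bound for $S$ gives a pointwise bound for $R$, with an error that does not depend on the integration variable. This single inequality bounds one part of the variance from above and the other from below. No integral of $R-S$ has to be estimated.

The bias estimates used here are standard (Engl *et al.* [4]). The splitting of the variance at $\alpha$ is taken from [2], and our identities (5.2) are rescaled forms of the partial integrations used there. Comparing rescaled increments with power functions is a familiar device from regular variation (Bingham *et al.* [1]). The truncated trace in the proof of Theorem 1 is well known in kernel learning (Mendelson [10]).

Among later work, Li & Werner [7, Lemma 3.6] reprove an explicit variance bound for ordered filters with a continuous surrogate $S$. Blanchard & Mücke [3] bound the effective dimension by the eigenvalue counting function, using dyadic summation under a condition on ratios of eigenvalues. Mathé, Nair & Hofmann [9] obtain a comparison with spectral cut-off for filters that vanish below $\alpha$, so that the difficult term is absent. Kim *et al.* [6] prove a comparison in the opposite direction for random design regression. Apart from [2], we know of no proof of the comparison theorem under its full hypotheses and with its constant.

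Two points in the statements of [2] need care.

- The MISE comparison is asserted for every noise level $\sigma$ and all sufficiently small $\alpha$. We prove this for every source condition. We also show that the threshold for $\alpha$ is independent of $\sigma$ in the usual cases, and in all cases if the general method is run with $\alpha/2$. Without some such proviso, independence of $\sigma$ is false (§4.2).
- The image space bound [2, (3.10)] omits a factor 2 that appears in its proof. It is false as printed (§4.3), and we prove the corrected bound with a smaller constant.

The setting is fixed in §2 and the theorems are stated in §3. Three examples follow in §4. The proofs, which use no result of [2], are in §5.

## 2. Framework

### 2.1. Spectral theorem

Let $\mathbb H_1\neq\{0\}$ be separable. By the spectral theorem (Halmos [5]) there are a $\sigma$-finite measure space $(\mathbb S,\Sigma)$, a unitary operator $U:\mathbb H_1\to L^2(\Sigma)$ and a measurable function $0<\rho\le\|K\|^2$ with $UK^*Kf=\rho\cdot Uf$. For bounded measurable $\Phi$, the operator $\Phi(K^*K)$ corresponds to multiplication by $\Phi(\rho)$. Its norm is at most the supremum of $|\Phi|$ on the spectrum $\sigma(K^*K)$.

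### 2.2. Estimators and smoothness classes

We consider

$$\hat f_{\alpha,\sigma}:=\Phi_\alpha(K^*K)K^*Y,\qquad \alpha>0, \tag{2.1}$$

with real measurable filters satisfying

$$|t\Phi_\alpha(t)|\le C_2,\qquad |\alpha\Phi_\alpha(t)|\le C_3,\qquad t\in\sigma(K^*K),\ \alpha>0. \tag{2.2}$$

The spectral cut-off estimator $\hat f^{\rm SC}_{\alpha,\sigma}$ has the filter $\Phi^{\rm SC}_\alpha(t)=t^{-1}1_{\{t\ge\alpha\}}$.

Let $\Lambda:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\Lambda(0)=0$. For $\overline w>0$ put $F_{\Lambda,\overline w}:=\{\Lambda(K^*K)w:\|w\|\le\overline w\}$. The filter and the smoothness class are linked by the condition

$$\sup_{t\in\sigma(K^*K)}|\Lambda(t)(1-t\Phi_\alpha(t))|\le\gamma_\Lambda\Lambda(\alpha)\qquad\text{for small }\alpha. \tag{2.3}$$

The further qualification condition [2, (2.9c)] will not be needed.

### 2.3. Noise model

The data are

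$$Y=g+\sigma\varepsilon+\tau\xi,\qquad \sigma>0,\ \tau\ge0,$$

where $g=Kf$ unless stated otherwise. The vector $\xi\in\mathbb H_2$ is deterministic. The stochastic error $\varepsilon$ is a Hilbert space process, that is, a bounded linear map $\varphi\mapsto\langle\varepsilon,\varphi\rangle$ from $\mathbb H_2$ to the square integrable random variables. The process $K^*\varepsilon$ is defined by $\langle K^*\varepsilon,\psi\rangle:=\langle\varepsilon,K\psi\rangle$.

**Assumption 1.** *We have $\|\xi\|\le1$, and $\varepsilon$ is centered with covariance operator of norm at most 1. Further, $K^*\varepsilon$ is an $\mathbb H_1$-valued random variable with $\mathbf E\|K^*\varepsilon\|^2<\infty$, and*

$$v(s):=\mathbf{Var}\,(UK^*\varepsilon(s))\le\rho(s)\qquad\text{for }\Sigma\text{-almost all }s.$$

## 3. MISE estimates

All asymptotic notation refers to $\alpha\searrow0$. As in [2], $a\sim b$ means $a/b\to1$, and $a\lesssim b$ means $\limsup a/b\le1$. Thus $\lesssim$ hides no constant. The MISE is the sum of the squared bias and the integrated variance, which we treat in turn.

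### 3.1. The bias

By (2.2), $\|\Phi_\alpha(K^*K)K^*\|^2\le\sup_t t\Phi_\alpha(t)^2\le C_2C_3/\alpha$. Together with (2.3) this gives

$$\|\mathbf E\hat f_{\alpha,\sigma}-f\|\le B_1(\alpha):=\gamma_\Lambda\Lambda(\alpha)\overline w+\tau\sqrt{C_2C_3/\alpha},\qquad f\in F_{\Lambda,\overline w}. \tag{3.1}$$

For the image space, let $g=\tilde\Lambda(KK^*)w$ with $\|w\|\le\overline w$, where $\tilde\Lambda$ is a function as in §2.2 satisfying (2.3). Here $g$ need not lie in the range of $K$. The operator $K\Phi_\alpha(K^*K)K^*$ is the function $t\mapsto t\Phi_\alpha(t)$ of $KK^*$, and $KK^*$ has the same nonzero spectrum as $K^*K$. Hence

$$\|\mathbf EK\hat f_{\alpha,\sigma}-g\|\le B_2(\alpha):=\gamma_{\tilde\Lambda}\tilde\Lambda(\alpha)\overline w+C_2\tau. \tag{3.2}$$

### 3.2. The integrated variance and bounds on the MISE

Let $V_1(\alpha):=\mathbf E\|\hat f_{\alpha,\sigma}-\mathbf E\hat f_{\alpha,\sigma}\|^2$ and $V_2(\alpha):=\mathbf E\|K\hat f_{\alpha,\sigma}-\mathbf EK\hat f_{\alpha,\sigma}\|^2$. Since $U$ is unitary, Tonelli's theorem gives

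$$V_k(\alpha)=\sigma^2\int\rho^{k-1}\Phi_\alpha(\rho)^2\,v\,d\Sigma,\qquad k=1,2. \tag{3.3}$$

The spectrum enters through the function $R(\alpha):=\Sigma(\{\rho\ge\alpha\})$.

**Assumption 2.** *There are $\bar\alpha>0$, $\gamma_{\rm S}\in(0,2)$ and $S\in C^2((0,\bar\alpha])$ such that $R\sim S$ and*

$$S'(\alpha)<0,\qquad \frac{S''(\alpha)}{-S'(\alpha)}\le\frac{\gamma_{\rm S}}{\alpha},\qquad 0<\alpha\le\bar\alpha. \tag{3.4}$$

The second inequality says exactly that

$$\alpha\mapsto\alpha^{\gamma_{\rm S}}S'(\alpha)\quad\text{is nonincreasing.} \tag{3.5}$$

In particular $S'(\alpha)=O(\alpha^{-\gamma_{\rm S}})$. So $S$ is integrable, and the additional conditions [2, (3.8b), (3.8c)] hold automatically. Note also that $0<R(\alpha)<\infty$ for small $\alpha$.

**THEOREM 1** (cf. [2, Theorem 3]). *Suppose that Assumption 1 and (2.2) hold, and put $C_*:=\max(C_2,C_3)$. Let $\alpha$ be small enough for (2.3) to apply.*

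1. *If $\Lambda$ satisfies (2.3) and $f\in F_{\Lambda,\overline w}$, then*
$$\mathbf E\|\hat f_{\alpha,\sigma}-f\|^2\le B_1(\alpha)^2+\frac{C_*^2\sigma^2}{\alpha^2}\int_0^\alpha R(\beta)\,d\beta. \tag{3.6}$$
2. *If $g$ is as in (3.2), then*
$$\mathbf E\|K\hat f_{\alpha,\sigma}-g\|^2\le B_2(\alpha)^2+\frac{C_*^2\sigma^2}{\alpha^2}\int_0^\alpha 2\beta R(\beta)\,d\beta. \tag{3.7}$$

*Under Assumption 2, both bounds hold with $S$ in place of $R$ and $\lesssim$ in place of $\le$.*

The proof in [2] yields the asymptotic bounds with the larger constant $C_2^2+C_3^2$ in place of $C_*^2$.

### 3.3. Comparison with spectral cut-off

For the comparison we need a constant $\gamma_{\rm var}>0$ with

$$v\ge\gamma_{\rm var}\,\rho\qquad\Sigma\text{-almost everywhere.} \tag{3.8}$$

When $S\neq R$, a growth condition is imposed as well.

**Assumption 3.** *For some $C_4>0$ we have $-S'(\alpha)/S(\alpha)\ge C_4/\alpha$ on $(0,\bar\alpha]$.*

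**THEOREM 2** (cf. [2, Theorem 5]). *Suppose that Assumptions 1 and 2, (2.2) and (3.8) hold, and that $S=R$ or Assumption 3 holds. Put $\kappa:=\gamma_{\rm S}/(2-\gamma_{\rm S})$.*

1. *The integrated variances satisfy*
$$\mathbf E\|\hat f_{\alpha,\sigma}-\mathbf E\hat f_{\alpha,\sigma}\|^2\lesssim\frac{C_2^2+\kappa C_3^2}{\gamma_{\rm var}}\;\mathbf E\|\hat f^{\rm SC}_{\alpha,\sigma}-\mathbf E\hat f^{\rm SC}_{\alpha,\sigma}\|^2. \tag{3.9}$$
2. *Assume also (2.3) and $\tau=0$. There is a constant $C$, independent of $\sigma$ and $\alpha$, such that*
$$\sup_{f\in F_{\Lambda,\overline w}}\mathbf E\|\hat f_{\alpha,\sigma}-f\|^2\le C\sup_{f\in F_{\Lambda,\overline w}}\mathbf E\|\hat f^{\rm SC}_{\alpha,\sigma}-f\|^2 \tag{3.10}$$
*for every $\sigma>0$ and all $\alpha$ below some $\alpha_0(\sigma)>0$.*
3. *In Part 2, $\alpha_0$ can be taken independent of $\sigma$ if $S=R$ or if $\Lambda(\alpha)=O(\Lambda(\alpha/2))$. For arbitrary $\Lambda$, the same is true when $\hat f_{\alpha,\sigma}$ is replaced by $\hat f_{\alpha/2,\sigma}$ on the left of (3.10).*

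The condition $\Lambda(\alpha)=O(\Lambda(\alpha/2))$ covers the Hölder classes $\Lambda(t)=t^\nu$ and the logarithmic classes $\Lambda(t)=(-\ln t)^{-p}$. These include all classes used in the applications of [2].

## 4. Examples

This section is not used in the proofs. In each example $K=\operatorname{diag}(\sqrt{\rho_j})_{j\ge1}$ acts on $\ell^2$, $\Sigma$ is counting measure, $\varepsilon$ is white noise and $\tau=0$. Since $\sum_j\rho_j<\infty$, Assumption 1 holds with $v=\rho$. All three filters also have qualification at least 1 in the sense of [2, (2.9c)].

### 4.1. The constant in the variance comparison is attained

Let $\rho_j=j^{-1/p}$ with $0<p<1$. Assumptions 2 and 3 hold with $S(\alpha)=\alpha^{-p}$, $\gamma_{\rm S}=1+p$ and $C_4=p$. Take $\Phi_\alpha(t)=1/\max(t,\alpha)$, so that $C_2=C_3=1$. Then $V_1(\alpha)/\sigma^2$ is the sum of

$$\sum_{\rho_j\ge\alpha}\frac1{\rho_j}\sim\frac{p}{1+p}\,\alpha^{-1-p}\qquad\text{and}\qquad\frac1{\alpha^2}\sum_{\rho_j<\alpha}\rho_j\sim\frac{p}{1-p}\,\alpha^{-1-p}.$$

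For spectral cut-off only the first sum occurs. The ratio of the variances therefore tends to $1+\kappa$.

### 4.2. Dependence of the threshold on the noise level

Let $\rho_j=j^{-2}$ and $\Lambda(t)=e^{-1/t}$. Define

$$\Phi_\alpha(t)=\frac1t\Big(1-\frac{\Lambda(\alpha)}{\Lambda(t)}\Big)1_{\{t\ge\alpha\}}.$$

Then $\Lambda(t)(1-t\Phi_\alpha(t))=\min(\Lambda(t),\Lambda(\alpha))$. Conditions (2.2) and (2.3) hold with all constants equal to 1, and for $\alpha\le1$ the worst-case bias is exactly $\Lambda(\alpha)\overline w$.

At $\alpha_j=(j-\frac12)^{-2}$, $j\ge2$, the worst-case bias of spectral cut-off is $e^{-j^2}\overline w$. As $\sigma\searrow0$ with $j$ fixed, the ratio of the two suprema in (3.10) tends to $e^{2j-1/2}$. This is unbounded in $j$. Hence no pair $C,\alpha_0$ works for all $\sigma$, and the proviso in Part 3 of Theorem 2 cannot be dropped.

### 4.3. The factor 2 in the image space

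Let $\rho_j=e^{-j}$, so that Assumption 2 holds with $S(\alpha)=-\ln\alpha$ and $\gamma_{\rm S}=1$. Take $\Phi_\alpha=\Phi^{\rm SC}_{2\alpha}$, for which $C_2=1$ and $C_3=\frac12$. Let $\tilde\Lambda(t)=t$, $g=0$ and $\sigma=1$. Then $\mathbf E\|K\hat f_{\alpha,\sigma}-g\|^2=R(2\alpha)\sim S(\alpha)$. The bound printed in [2, (3.10)] is asymptotically smaller:

$$B_2(\alpha)^2+\frac{C_2^2+C_3^2}{\alpha^2}\int_0^\alpha\beta S(\beta)\,d\beta\sim\frac58\,S(\alpha).$$

## 5. Appendix: Proofs

The two parts of the variance are governed by

$$H(\alpha):=\frac1{\alpha^2}\int_{\{\rho<\alpha\}}\rho\,d\Sigma,\qquad L(\alpha):=\int_{\{\rho\ge\alpha\}}\frac{d\Sigma}{\rho}. \tag{5.1}$$

**LEMMA 3.** *Suppose that Assumption 2 holds, and that $S=R$ or Assumption 3 holds. Then $H(\alpha)\lesssim\kappa L(\alpha)$, and $R(\alpha)>R(2\alpha)$ for small $\alpha$.*

*Proof.* By Tonelli's theorem,

$$\alpha H(\alpha)=\int_0^1\big[R(\alpha x)-R(\alpha)\big]\,dx,\qquad \alpha L(\alpha)=\int_1^\infty\big[R(\alpha)-R(\alpha x)\big]\,\frac{dx}{x^2}, \tag{5.2}$$

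since the brackets are the measures of $\{\alpha x\le\rho<\alpha\}$ and $\{\alpha\le\rho<\alpha x\}$. Write $\gamma=\gamma_{\rm S}$ and $h(x):=\int_x^1t^{-\gamma}dt$ for $x>0$. The same interchange of integrals gives

$$\int_0^1h(x)\,dx=\frac1{2-\gamma},\qquad \int_1^\infty-h(x)\,\frac{dx}{x^2}=\frac1\gamma .$$

By (3.5), $S(\alpha x)$ is a concave function of $h(x)$, and it lies below its tangent at $x=1$:

$$S(\alpha x)\le S(\alpha)-\alpha S'(\alpha)h(x),\qquad 0<\alpha x\le\bar\alpha. \tag{5.3}$$

Explicitly, the left side minus the right side vanishes at $x=1$. Its derivative $\alpha x^{-\gamma}\big(x^\gamma S'(\alpha x)-S'(\alpha)\big)$ is nonnegative for $x<1$ and nonpositive for $x>1$.

For small $\alpha$, let $q$ be the supremum of $\max(R/S,S/R)$ on $(0,\sqrt\alpha\,]$, so that $q\to1$. Multiply (5.3) by $q$, and use $R(\alpha x)\le qS(\alpha x)$ and $S(\alpha)\le qR(\alpha)$. This gives

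$$R(\alpha x)-R(\alpha)\le\delta+a\,h(x),\qquad 0<x\le\alpha^{-1/2}, \tag{5.4}$$

where $a:=-q\alpha S'(\alpha)>0$ and $\delta:=(q^2-1)R(\alpha)\ge0$.

Insert (5.4) into both integrals in (5.2), discarding the nonnegative contribution of $x>\alpha^{-1/2}$ to the second. We obtain

$$\alpha H(\alpha)\le\delta+\frac{a}{2-\gamma},\qquad \alpha L(\alpha)\ge-\delta+(1-o(1))\,\frac a\gamma .$$

Eliminating $a$ yields

$$\alpha H(\alpha)\le\delta+(\kappa+o(1))\big(\alpha L(\alpha)+\delta\big).$$

For the first claim it remains to show $\delta=o(\alpha L(\alpha))$. If $S=R$, then $\delta=0$, and the second claim follows from $S'<0$. Under Assumption 3, integrating $(\ln S)'(\beta)\le-C_4/\beta$ gives $S(2\alpha)\le2^{-C_4}S(\alpha)$. Keeping only the set $\{\alpha\le\rho<2\alpha\}$ in the definition of $L$, we find for small $\alpha$

$$2\alpha L(\alpha)\ge R(\alpha)-R(2\alpha)\ge\big(1-2^{-C_4}q^2\big)R(\alpha).$$

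Since $q\to1$ and $\delta=o(R(\alpha))$, both claims follow. ∎

*Proof of Theorem 1.* By (2.2), $|\Phi_\alpha(t)|\le C_*/\max(t,\alpha)$. Hence $t^k\Phi_\alpha(t)^2\le C_*^2\alpha^{-2}\min(t,\alpha)^k$ for $k=1,2$. From (3.3), $v\le\rho$ and Tonelli's theorem,

$$V_k(\alpha)\le\frac{C_*^2\sigma^2}{\alpha^2}\int\min(\rho,\alpha)^k\,d\Sigma=\frac{C_*^2\sigma^2}{\alpha^2}\int_0^\alpha k\beta^{k-1}R(\beta)\,d\beta .$$

Adding the squares of (3.1) and (3.2) gives (3.6) and (3.7). If $R\sim S$, then $R\le(1+o(1))S$ uniformly on $(0,\alpha]$, which proves the last assertion. ∎

*Proof of Theorem 2.* In (3.3), use $|\Phi_\alpha(\rho)|\le C_2/\rho$ where $\rho\ge\alpha$, and $|\Phi_\alpha(\rho)|\le C_3/\alpha$ elsewhere. Since $\gamma_{\rm var}\rho\le v\le\rho$,

$$V_1(\alpha)\le\sigma^2\big(C_2^2L(\alpha)+C_3^2H(\alpha)\big),\qquad V_1^{\rm SC}(\alpha)\ge\gamma_{\rm var}\sigma^2L(\alpha), \tag{5.5}$$

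where $V_1^{\rm SC}$ is the integrated variance of spectral cut-off. Lemma 3 now gives Part 1.

Denote the two suprema in (3.10) by $\mathcal E(\alpha)$ and $\mathcal E^{\rm SC}(\alpha)$. The family $(\Phi_{\alpha/2})_{\alpha>0}$ satisfies (2.2) with $2C_3$ in place of $C_3$. Thus (3.1), (5.5) and Lemma 3 show that

$$\mathcal E(\beta)\le C'\big(\Lambda(\beta)^2\overline w^2+\sigma^2L(\alpha)\big),\qquad\beta\in\{\alpha,\alpha/2\}, \tag{5.6}$$

for small $\alpha$. Neither $C'$ nor the threshold depends on $\sigma$.

Now let $\beta>0$ satisfy $R(\beta)>R(\alpha)$. Choose $w$ of norm $\overline w$ with $Uw$ supported in $\{\beta\le\rho<\alpha\}$. For $f=\Lambda(K^*K)w$ we have $\mathbf E\hat f^{\rm SC}_{\alpha,\sigma}=0$ and $\|f\|\ge\Lambda(\beta)\overline w$. Therefore

$$\mathcal E^{\rm SC}(\alpha)\ge\Lambda(\beta)^2\overline w^2+\gamma_{\rm var}\sigma^2L(\alpha). \tag{5.7}$$

By Lemma 3, (5.7) holds with $\beta=\alpha/2$ for small $\alpha$. If $S=R$, it holds for all $\beta<\alpha$, and hence for $\beta=\alpha$ by continuity of $\Lambda$. Comparing (5.6) with (5.7) proves all assertions of Part 3.

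Finally, fix $\sigma>0$. As $\alpha\searrow0$, $\Lambda(\alpha)$ tends to zero, while $L(\alpha)$ is positive and does not decrease. So eventually $\Lambda(\alpha)^2\overline w^2\le\sigma^2L(\alpha)$. Then (5.6) and (5.5) give

$$\mathcal E(\alpha)\le2C'\sigma^2L(\alpha)\le\frac{2C'}{\gamma_{\rm var}}\,\mathcal E^{\rm SC}(\alpha),$$

which is Part 2. ∎

## REFERENCES

[1] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, Cambridge, 1987.

[2] N. Bissantz, T. Hohage, A. Munk, and F. Ruymgaart. Convergence rates of general regularization methods for statistical inverse problems and applications. *SIAM J. Numer. Anal.*, 45:2610–2636, 2007.

[3] G. Blanchard and N. Mücke. Kernel regression, minimax rates and effective dimensionality: beyond the regular case. arXiv:1611.03979, 2016.

[4] H. W. Engl, M. Hanke, and A. Neubauer. *Regularization of Inverse Problems*. Kluwer, Dordrecht, 1996.

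[5] P. R. Halmos. What does the spectral theorem say? *Amer. Math. Monthly*, 70:241–247, 1963.

[6] J. Kim, H. Fu, P. Bartlett, J. D. Lee, and J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440, 2026.

[7] H. Li and F. Werner. Adaptive minimax optimality in statistical inverse problems via SOLIT – Sharp Optimal Lepskii-Inspired Tuning. arXiv:2304.10356, 2023.

[8] B. A. Mair and F. Ruymgaart. Statistical inverse estimation in Hilbert scales. *SIAM J. Appl. Math.*, 56:1424–1444, 1996.

[9] P. Mathé, M. T. Nair, and B. Hofmann. Regularization of linear ill-posed problems involving multiplication operators. arXiv:1908.05871, 2019.

[10] S. Mendelson. Geometric parameters of kernel machines. In *Computational Learning Theory (COLT 2002)*, pages 29–43. Springer, Berlin, 2002.
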